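\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sU}{\mathsf U}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sH}{\mathsf H}

\begin{document}
\title{Nearly Tight Query Bounds for Quantum Rank Testing\\ in Unrestricted Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of queries to a state-preparation unitary and its inverse needed to test whether a quantum state has rank at most $r$ or is $\eps$-far from all such states. When the dimension is unrestricted, $r$ is large and $\eps$ is below a small constant, we show that the query complexity is
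\[
\widetilde\Theta\!\left(\min\left\{\frac r\eps,\ \frac{r^{5/4}}{\sqrt\eps}\right\}\right)\ \text{with two-sided error},
\qquad
\widetilde\Theta\!\left(\frac{r^{3/2}}{\sqrt\eps}\right)\ \text{with one-sided error}.
\]
The same bounds, with $\eps^2$ in place of $\eps$, hold for Schmidt rank testing.

Lifting the sample lower bound of Wang (2026) gives $\widetilde\Omega(r/\sqrt\eps)$ queries in both settings, and lifting can give no more. Our results determine how far this bound can be improved. They also show that one-sided error costs a polynomial factor in queries, although it costs only a polylogarithmic factor in samples. The lower bounds require a dimension much larger than $r/\eps$. The matching testers, which are built from paired fermionic states, work in every dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

A quantum property tester may receive copies of an unknown state, or a circuit that prepares a purification of it. For copies, the framework of Wang \cite{Wan26} determines the cost of many spectral problems up to polylogarithmic factors. For circuits, it gives lower bounds through sample-to-query lifting \cite{WZ25,TWZ25}, which takes the square root of the sample bound. The lifted bounds have since been matched, up to polylogarithmic factors, for trace distance \cite{Pat26} and for R\'enyi entropy of order at most $1/2$ in a given dimension \cite{XGWL26}.

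We show that the lifted bound for \textbf{rank testing} is polynomially weak, and we find the correct one. In unrestricted dimension, for large $r$ and small $\eps$, the query complexities are as follows.
\begin{itemize}
\item Rank testing with two-sided error: $\widetilde\Theta(\min\{r/\eps,\ r^{5/4}/\sqrt\eps\})$.
\item Rank testing with one-sided error: $\widetilde\Theta(r^{3/2}/\sqrt\eps)$.
\item Schmidt rank testing: $\widetilde\Theta(\min\{r/\eps^2,\ r^{5/4}/\eps\})$ and $\widetilde\Theta(r^{3/2}/\eps)$, respectively.
\end{itemize}
Tildes hide factors polylogarithmic in $r/\eps$. They never hide a dependence on the dimension.

\paragraph{Roadmap for readers.}
Section~\ref{sec:intro-master} states the general theorem behind the two-sided lower bound. Section~\ref{sec:intro-app} gives the results on rank testing with their restrictions, and Section~\ref{sec:tech} outlines the proofs.

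\subsection{Master theorem}\label{sec:intro-master}

The hard instances for rank testing in \cite{Wan26} have the form $p\rho\oplus(1-p)\ket0\bra0$, where eigenvalues of $\rho$ are drawn from one of two distributions with matching moments. This decomposition is public, so amplitude amplification reaches the light summand in $O(1/\sqrt p)$ queries. We add a third summand with a flat spectrum, and we hide the boundary between it and the light one.

\begin{theorem}[Master theorem for queries, informal version of Theorem~\ref{thm:master}]\label{thm:master-intro}
Let $h$ be large and $\tau\le 1/(h\operatorname{polylog}h)$. Let $\nu_0,\nu_1$ be distributions on $[0,\tau]$ whose first $\lceil3\log_2h\rceil$ moments agree. For a suitable $m$, consider the spectrum
\begin{equation}\label{eq:spectrum}
\Big(1-m-\sum_{i=1}^hz_i,\ \underbrace{\frac mh,\dots,\frac mh}_{h},\ z_1,\dots,z_h\Big),\qquad z_1,\dots,z_h\sim\nu_b\ \text{independently},
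\end{equation}
with Haar-random Schmidt vectors in dimension $d\ge2\tau^{-12}$. Determining $b$ requires
\[
\min\{1/\tau,\ h^{3/4}/\sqrt\tau\}\big/\operatorname{polylog}h
\]
queries.
\end{theorem}

For $h$ light eigenvalues of size $\tau$, lifting gives about $\sqrt{h/\tau}$. In terms of the light mass $p\approx h\tau$, the theorem raises $h/\sqrt p$ to $h/p$, as long as the latter is below $h^{3/2}$.

\subsection{Applications}\label{sec:intro-app}

A query is a use, possibly controlled, of a unitary that prepares a purification of $\rho$, or of its inverse. Let $\mathsf Q_2(r,\eps)$ be the least number of queries that suffices for rank testing in every dimension. Let $\mathsf Q_1(r,\eps)$ be the same quantity for testers that never reject a state of rank at most $r$.

\paragraph{Rank testing.}
The question goes back to \cite{CHW07} and \cite[Question~8]{MdW16}. O'Donnell and Wright \cite{OW21} showed that $\Theta(r^2/\eps)$ copies are necessary and sufficient with one-sided error. Nearly quadratic lower bounds for two-sided error were obtained in \cite{Wan26,FOW26,LJ26}, the strongest being $\widetilde\Omega(r^2/\eps)$ \cite[Theorem~5.22]{Wan26}. Lifting therefore yields $\widetilde\Omega(r/\sqrt\eps)$ queries and cannot yield more. We know of no stronger earlier query lower bound.

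\begin{theorem}[Theorems~\ref{thm:two-lower} and~\ref{thm:two-upper} simplified]\label{thm:two-intro}
There is a constant $\eps_0>0$ such that, for sufficiently large $r$ and $0<\eps\le\eps_0$,
\[
\mathsf Q_2(r,\eps)=\widetilde\Theta\big(\min\{r/\eps,\ r^{5/4}/\sqrt\eps\}\big).
\]
\end{theorem}

Thus, for $\eps\ge r^{-1/2}$, the dependence on $\eps$ is the same for queries as for copies. A quadratic saving in $1/\eps$ appears only for smaller $\eps$, where the lifted bound is short by a factor of about $r^{1/4}$.

\paragraph{Rank testing with one-sided error.}
By \cite{OW21,Wan26}, one-sided and two-sided testing need the same number of copies up to polylogarithmic factors. This fails for queries, already at constant $\eps$.

\begin{theorem}[Theorems~\ref{thm:one-lower} and~\ref{thm:one-upper} simplified]\label{thm:one-intro}
For $r\ge2$ and $0<\eps\le1/4$, the complexity $\mathsf Q_1(r,\eps)$ is $\Omega(r^{3/2}/\sqrt\eps)$ and $\widetilde O(r^{3/2}/\sqrt\eps)$.
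\end{theorem}

\paragraph{Schmidt rank testing.}
Here the oracle prepares a bipartite pure state, and distance is measured to the pure states of Schmidt rank at most $r$. This is rank testing at distance $\eps^2$ (Section~\ref{sec:schmidt}). Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\caption{Complexities in unrestricted dimension, up to polylogarithmic factors.}\label{tab}
\begin{tabular}{llccc}
\toprule
Problem & Error & Samples \cite{OW21,Wan26} & Lifted bound & Queries (this paper)\\
\midrule
Rank & two-sided & $r^2/\eps$ & $r/\sqrt\eps$ & $\min\{r/\eps,\ r^{5/4}/\sqrt\eps\}$\\
Rank & one-sided & $r^2/\eps$ & $r/\sqrt\eps$ & $r^{3/2}/\sqrt\eps$\\
Schmidt rank & two-sided & $r^2/\eps^2$ & $r/\eps$ & $\min\{r/\eps^2,\ r^{5/4}/\eps\}$\\
Schmidt rank & one-sided & $r^2/\eps^2$ & $r/\eps$ & $r^{3/2}/\eps$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Scope.}
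Our lower bounds need both the system and the purifying register to be large. Dimension $(r/\eps)^{12}$ suffices for the two-sided bound. The one-sided bound uses compactness and gives no explicit dimension. We do not determine the complexity in small dimension, such as $d=2r$. Queries to the conjugate or transpose of the oracle are not part of the model, and our upper bounds count queries only.

\subsection{Techniques}\label{sec:tech}

\paragraph{Step 1: Recording the Schmidt vectors.}
In large dimension, Haar-random Schmidt vectors behave like random labels. The algorithm holds the labels, and an inaccessible record holds the corresponding Schmidt indices, which we call colors. This is a compressed oracle in the spirit of \cite{Zha19,MH25,FLM+26}.

\paragraph{Step 2: One small eigenvalue beside a flat level.}
As in \cite{Wan26}, we change one eigenvalue $z$ at a time. It suffices to show that the rejection probability is close to a polynomial of logarithmic degree in $z$. We define an operator on the record that turns a pair from the flat level into a pair with eigenvalue $z$. Since it acts only on the record, it commutes with the algorithm's gates. A change of basis generated by it, in the style of \cite{SW66}, removes almost all dependence of the oracle on $z$. The operator is well behaved as long as the Young diagram of the record has fewer than $h/2$ rows. We show that reaching $h/2$ rows takes $\Omega(h^{3/2}/\sqrt m)$ queries.

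\paragraph{Step 3: Fermionic colors.}
For one-sided error we use the polynomial method \cite{BBC+01}. In the record model, the rejection probability is a polynomial in the power sums of the spectrum. It stays in $[0,1]$ even when some colors are made fermionic, although no quantum state has such a spectrum. These generalized spectra are the parameters in Thoma's theorem on characters of the infinite symmetric group \cite{Tho64,VK81}. Boundedness on them controls the derivatives in the high power sums. One-sidedness forces the polynomial to vanish at a \emph{complex} spectrum with $r$ entries whose first $r-1$ power sums are those of a limit of far states. Comparing the two facts gives the bound.

\paragraph{Step 4: Matching testers.}
Our testers do what Step~2 shows to be expensive. They prepare a BCS state \cite{BCS57} in which the $i$th pair of Schmidt vectors is occupied by fermions with probability $\lambda_i/(\lambda_i+\mu)$. This takes $\widetilde O(r/\sqrt\mu)$ queries. Finding $r+1$ pairs certifies that the rank exceeds $r$, so $\mu\approx\tau:=\eps/(2r)$ gives the one-sided tester.

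The two-sided tester stops at a larger $\mu$. The excitations of the BCS state have energies $\sqrt{\lambda_i+\mu}$, and through them eigenvalues of size $\tau$ can be resolved in $\widetilde O(\sqrt{r\mu}/\tau)$ queries. Balancing the two costs gives $r^{3/4}/\sqrt\tau$.

\subsection{Related work}

Gily\'en and Li \cite{GL20} block-encode an operator with singular values $\sqrt{\lambda_i/d}$. The BCS state serves as a dimension-free substitute for that construction. Algorithms with $\widetilde O(r/\eps)$ queries are known for von Neumann entropy under a rank promise \cite{HLZ+26}, and for trace distance under an approximate-rank promise \cite{Pat26}. Like our two-sided tester, they choose a separate precision at each spectral scale, and \cite{Pat26} also integrates resolvents. Our testers further use annealing through overlapping states \cite{WA08}, mean estimation after recentering \cite{Mon15}, and reflection about the kernel of an augmented matrix \cite{Dal24}.

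\section{Preliminaries}

\subsection{Query Model}

An oracle for $\rho$ is a unitary $U$ on $\mathcal A\otimes\mathcal B=\mathbb C^d\otimes\mathbb C^d$ such that $\psi=U\ket0\ket0$ has reduced state $\rho$ on $\mathcal A$. Registers of unequal dimension are padded. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\rho$, its trace distance from the states of rank at most $r$ is $\Delta_r(\rho)=\sum_{i>r}\lambda_i$. For every oracle, a tester must accept with probability at least $2/3$ if $\rank\rho\le r$, and reject with probability at least $2/3$ if $\Delta_r(\rho)\ge\eps$.

The lower bounds use the following oracles. Put $\ket\bot=\ket0\ket0$ and $\sU(X)=I+X+X^2$. For a unit vector $\psi$ orthogonal to $\ket\bot$, let $X_\psi=\ket\psi\bra\bot-\ket\bot\bra\psi$. Then $\sU(X_\psi)$ is a unitary that maps $\ket\bot$ to $\psi$, and its inverse is $\sU(-X_\psi)$. A $T$-query algorithm therefore prepares
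\begin{equation}\label{eq:alg}
\Psi=A_T\,\sU(ZX)\,A_{T-1}\cdots A_1\,\sU(ZX)\,A_0\ket0,\qquad X=X_\psi,
\end{equation}
and rejects with probability $\norm{\Pi_{\rm rej}\Psi}^2$. Here the $A_t$ are unitary, and $Z$ is a Hermitian operator on a control register with eigenvalues in $\{0,\pm1\}$.

We have $|1+it-t^2|\le1$ for $t\in[-1,1]$. Hence, for anti-Hermitian $X$ with $\norm X\le1$ and any $E$,
\begin{equation}\label{eq:lip}
\norm{\sU(X)}\le1,\qquad \norm{\sU(X+E)-\sU(X)}\le3\norm E+\norm E^2,\qquad \norm{\sU(X+E)}\le e^{3\norm E}.
\end{equation}

\subsection{Moment Matching and Polynomials}

\begin{lemma}[{\cite[Lemma~5.20]{Wan26}}, after \cite{WY19}]\label{lem:mm}
For every $K\ge2$ there are distributions $\mu_0,\mu_1$ on $\{0\}\cup[1,100K^2]$ with the same first $K$ moments and with $\Pr_{\mu_1}[Y>0]-\Pr_{\mu_0}[Y>0]\ge1/4$.
\end{lemma}

\begin{lemma}\label{lem:coef}
Let $p$ be a real polynomial in $v$ variables, of total degree at most $n$, with $|p|\le1$ on $[0,1]^v$. For $k\ge v$, the absolute values of its coefficients of total degree $k$ sum to at most $48^k(en/k)^{2k}$.
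\end{lemma}

\begin{proof}
Let $p_k$ be the homogeneous part of degree $k$, and let $w\in[0,1]^v$. The Markov brothers' inequality for the $k$th derivative of $t\mapsto p(tw)$ on $[0,1]$ gives
\[
|p_k(w)|\le\frac1{k!}\cdot\frac{2^kn^{2k}}{(2k-1)!!}=\frac{(2n)^{2k}}{(2k)!}\le(en/k)^{2k}.
\]
Expand $p_k$ in products of Chebyshev polynomials for $[0,1]$. There are at most $\binom{k+v}k\le4^k$ products, each with a coefficient of size at most $2^v\max|p_k|$. The monomial coefficients of each product have absolute sum at most $6^k$, because $|T_j(-3)|\le6^j$.
\end{proof}

\subsection{Representation Theory}

We use the following standard facts; see \cite{FH91,Juc74,OV96}.
\begin{itemize}
\item $(\mathbb C^s)^{\otimes n}=\bigoplus_\gamma\mathcal S_\gamma\otimes\mathcal V_\gamma$ under $S_n\times U(s)$, where $\gamma$ ranges over Young diagrams with $n$ boxes and at most $s$ rows. Also $\mathcal V_\gamma\otimes\mathbb C^s=\bigoplus_i\mathcal V_{\gamma+e_i}$, where $e_i$ adds a box to row $i$. With $l_i=\gamma_i-i$, Weyl's formula gives
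\begin{equation}\label{eq:weyl}
q_i(\gamma):=\frac{\dim\mathcal V_{\gamma+e_i}}{\dim\mathcal V_\gamma}=\prod_{k\le s,\ k\ne i}\Big(1+\frac1{l_i-l_k}\Big).
\end{equation}
This is zero when $\gamma+e_i$ is not a diagram.
\item Restricting $\mathcal S_\gamma$ to $S_{n-1}$ gives only diagrams obtained by removing a box.
\item The Jucys--Murphy elements $J_i=\sum_{j<i}(j\ i)$ commute, and $\sum_{\pi\in S_t}h^{\operatorname{cyc}(\pi)-t}\pi=\prod_{i\le t}(1+J_i/h)$. If $\gamma$ has at most $\ell$ rows, then $J_i>-\ell$ on $\mathcal S_\gamma$.
\end{itemize}

\subsection{Quantum Subroutines}\label{sec:sub}

\begin{itemize}
\item \emph{Singular value transformation} \cite{GSLW19}. Suppose $M/\alpha$ is a block of a unitary that uses $O(1)$ queries. Suppose also that, on an invariant subspace of $M^\dagger M$, no singular value lies in $(g/2,g)$. On that subspace, one can apply a chosen phase to the singular vectors below the gap, with error $\delta$, using $O((\alpha/g)\log(1/\delta))$ queries. An error $\delta'$ in the encoded block changes a transformation of degree $t$ by $O(t\sqrt{\delta'})$.
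\item \emph{Fixed-point amplification} \cite{YLC14}. Given selective phases for two states with constant overlap, one can map the first to the second, with error $\delta$, using $O(\log(1/\delta))$ phases.
\item \emph{Amplitude estimation} \cite{BHMT02}. With one copy of a state and $O(1/\eta)$ controlled reflections about it and about a subspace, one can estimate the weight of the state in that subspace within $\eta$, with probability at least $8/\pi^2$. With an ancilla, this also estimates the mean of a known observable with values in $[0,1]$.
\end{itemize}

\section{Recording Haar-Random Schmidt Vectors}

We first define the record model. We then establish two properties of it, one for each lower bound.

\subsection{The Record Model}

\begin{definition}[Record model]\label{def:record}
Let $\mathcal A=\mathcal A_0\oplus\mathbb C^N$ and $\mathcal B=\mathcal B_0\oplus\mathbb C^N$, and fix an orthonormal basis of each copy of $\mathbb C^N$. Let $\ket\bot$ and $\chi$ be orthogonal vectors in $\mathcal A_0\otimes\mathcal B_0$. Take $s$ colors with weights $\lambda_a\ge0$ such that $\norm\chi^2+\sum_a\lambda_a=1$.

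The record consists of $N$ left cells and $N$ right cells. Each cell has an orthonormal basis consisting of ``empty'' and the $s$ colors. The operator $c^a_{xy}$ writes color $a$ in left cell $x$ and right cell $y$ if both are empty, and is zero otherwise. Set
\[
C^a=\frac1N\sum_{x,y}\ket{x,y}\bra\bot\otimes c^a_{xy},\qquad C=\ket\chi\bra\bot+\sum_a\sqrt{\lambda_a}\,C^a,\qquad X=C-C^\dagger .
\]
The \emph{rejection weight} of an algorithm is $\norm{\Pi_{\rm rej}\Psi}^2$, where $\Psi$ is given by \eqref{eq:alg} with this $X$ and an initially empty record.
\end{definition}

Since $C^\dagger C\le\ket\bot\bra\bot$ and $\bra\bot C=0$, we have $\norm X\le1$. By \eqref{eq:lip}, the rejection weight lies in $[0,1]$.

\begin{lemma}[Simulation]\label{lem:sim}
Let $\psi=\chi+\sum_a\sqrt{\lambda_a}\,u_a\otimes u'_a$, where $(u_a)$ and $(u_a')$ are independent Haar-random orthonormal families in $\mathbb C^N$. The mean rejection probability of a $T$-query algorithm on $\sU(X_\psi)$ is within $O(s^3T^{3/2}/\sqrt N)$ of its rejection weight, averaged over Haar-random choices of the two bases.
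\end{lemma}

\begin{proof}
We may assume $N\ge T$. Let $g_{xa}$ be independent uniform phases, and put $\xi_a=N^{-1/2}\sum_xg_{xa}\ket x$. Let $M$ be the Gram matrix of the $\xi_a$, and let $(u_a)$ be the isometric factor in the polar decomposition of $(\xi_a)$. Then
\begin{equation}\label{eq:polar}
\norm{u_a-\xi_a}\le\norm{M^{1/2}-I}\le\sum_{a',a''}|M_{a'a''}-\delta_{a'a''}|.
\end{equation}
Construct $(u'_a)$ independently in the same way. For Haar-random bases, both families are Haar-random. So it suffices to compare the two models for fixed bases.

Map a left record to the product of the $g_{xa}$ over its filled cells $x$, where $a$ is the color in $x$. This defines an isometry $\iota$ into $L^2(g)$. Let $w_a=N^{-1/2}\sum_x\ket x\otimes w_{xa}$, where $w_{xa}$ writes $a$ in the cell $x$ if it is empty. View $\xi_a$ as an isometry from $L^2(g)$ to $\mathbb C^N\otimes L^2(g)$. On records with at most $n$ filled left cells,
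\[
\norm{\xi_a\iota-\iota w_a}\le\sqrt{n/N},\qquad\norm{\xi_a^\dagger\iota-\iota w_a^\dagger}\le1/\sqrt N .
\]
The first difference contains only the labels $x$ that are already filled. In the second, the term for $x$ consists of monomials whose only negative exponent is that of $g_{xa}$, so the terms for different $x$ are orthogonal.

Only $n=O(T)$ occurs. Since $w_a^\dagger w_{a'}=\delta_{aa'}(1-n/N)$ on records with $n$ filled left cells, we get $\norm{(M_{aa'}-\delta_{aa'})\iota}=O(\sqrt{T/N})$. By \eqref{eq:polar}, both displayed estimates hold for $u_a$ in place of $\xi_a$, with error $O(s^2\sqrt{T/N})$. The same holds on the right side. Thus the product of the two isometries intertwines $X$ with $X_\psi$ up to error $O(s^3\sqrt{T/N})$. All steps of both evolutions are contractions, so the errors add over the $T$ queries.
\end{proof}

\subsection{Fermionic Colors}

A \emph{signed spectrum} is a pair $(\lambda;\beta)$ of finite lists of nonnegative numbers with total sum $1$. Its power sums are
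\[
p_k(\lambda;\beta)=\sum_a\lambda_a^k-\sum_a(-\beta_a)^k .
\]
An ordinary spectrum has an empty list $\beta$.

\begin{lemma}[Fermionic extension]\label{lem:fermi}
Fix a $T$-query algorithm and take $\chi=0$. There is a polynomial $F(p_2,\dots,p_{2T})$ that equals the rejection weight on every ordinary spectrum and lies in $[0,1]$ on every signed spectrum. Its degree is at most $2T$ when $p_k$ is given degree $k$.
\end{lemma}

\begin{proof}
Add fermionic colors with weights $\beta_a$. Order the $2N$ cells, and let writing a fermionic color multiply the vector by $-1$ for each fermionic color in an earlier cell. The operator $c^a_{xy}$ is the product of the left write and the right write. We still have $C^\dagger C\le\ket\bot\bra\bot$, so the rejection weight still lies in $[0,1]$.

Let $c_{xy}$ be the sum of the $c_{xy}^a$, each multiplied by the square root of its weight. The rejection weight is a linear combination of expectations, in the empty record, of words of length at most $4T$ in the $c_{xy}$ and $c_{xy}^\dagger$. The coefficients do not depend on the colors or their weights.

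A word has expectation zero unless, at every cell, writes and erasures alternate, beginning with a write and ending with an erasure. In that case link each write to the next erasure at its cell. Each letter has one left link and one right link, so the links form cycles. A coloring of the letters contributes exactly when it is constant on each cycle.

A cycle with $k$ creations and an ordinary color $a$ contributes $\lambda_a^k$. With a fermionic color it contributes $\pm\beta_a^k$, and we compute the sign by Wick's theorem. The links are the only nonzero pairing, so we may give each link its own fermionic mode. Letters on disjoint modes commute, since they are even. The sign of the cycle is thus the inner product of $\prod_if_i^\dagger g_i^\dagger\ket{\rm vac}$ with $\prod_if_i^\dagger g_{\pi(i)}^\dagger\ket{\rm vac}$, where $f_i,g_i$ are the modes of its left and right links and $\pi$ is a $k$-cycle. This equals $(-1)^{k-1}$.

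Summing over colors, each cycle contributes $p_k(\lambda;\beta)$. A contributing word has at most $2T$ creations, and $p_1=1$.
\end{proof}

\subsection{One Small Eigenvalue Beside a Flat Level}

Throughout this subsection, $h$ is sufficiently large, $c>0$ is a sufficiently small constant, and
\begin{equation}\label{eq:params}
K\in\mathbb N,\qquad h\le L\le h^{3/2},\qquad0<m\le\tfrac14,\qquad T\sqrt m\le cL,\qquad\zeta_0=\frac1{K\sqrt{2L}} .
\end{equation}
Colors $1,\dots,h$ have weight $m/h$, and color $0$ has weight $z=m\zeta^2$. We take $\chi=\sqrt{w-z}\,\chi_1+\chi_2$, where $w\ge1/2$ and $\chi_1$ is a unit vector orthogonal to $\chi_2$.

Write $c_{xy}=h^{-1/2}\sum_{a=1}^hc^a_{xy}$ and $b_{xy}=c^0_{xy}$. Similarly, write $\sC=h^{-1/2}\sum_{a=1}^hC^a$ and $\sB=C^0$. Then
\[
X(\zeta)=X_0(\zeta)+\sqrt m\,\big(\sC+\zeta\sB-\sC^\dagger-\zeta\sB^\dagger\big),
\]
where $X_0$ is the contribution of $\chi$ and does not act on the record. This formula extends analytically to complex $|\zeta|\le\zeta_0$, with $\norm{X_0(\zeta)-X_0(0)}\le m|\zeta|^2$.

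Decompose the record by its set $S$ of filled left cells, and then by the Young diagram $\gamma$ for the action of $\operatorname{Sym}(S)$ on these cells. On each component define
\[
\Phi=\sum_ii^2\gamma_i,\qquad\Lambda=\frac{h|S|}L+\frac{24\Phi}{h^2}.
\]
Let $P$ be the projector onto $\Lambda\le h$. On its range, $|S|\le L$. Also $\gamma$ has fewer than $h/2$ rows there, since $\ell\ge1$ rows force $\Phi>\ell^3/3$.

\begin{lemma}[Long columns are expensive]\label{lem:trunc}
Let $\Psi^P$ be the vector \eqref{eq:alg} with $PX(\zeta)P$ in place of $X(\zeta)$. For real $|\zeta|\le\zeta_0$, we have $\norm{\Psi-\Psi^P}=O(Le^{-h/2})$.
\end{lemma}

\begin{proof}
We first show that the ratios \eqref{eq:weyl}, with $s=h+1$, satisfy
\begin{equation}\label{eq:rows}
\sum_iq_i=h+1,\qquad\sum_ii^4q_i\le(h+1)(16\Phi+1).
\end{equation}
For $j\le i$, let $q_i^{(j)}$ be the product \eqref{eq:weyl} restricted to $k\ge j$. All factors are nonnegative, and the omitted ones are at most $1$, so $q_i\le q_i^{(j)}$. Partial fractions give
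\[
\prod_{k\ge j}\Big(1+\frac1{t-l_k}\Big)=1+\sum_{i\ge j}\frac{q_i^{(j)}}{t-l_i}.
\]
Put $s'=h+2-j$ and expand at $t=\infty$. This yields $\sum_iq_i^{(j)}=s'$ and $\sum_iq_i^{(j)}l_i=\sum_{k\ge j}l_k+\binom{s'}2$. The case $j=1$ gives the first part of \eqref{eq:rows}. Moreover,
\[
\sum_{i>j}(i-j)q_i\le\sum_{i\ge j}(l_j-l_i)q_i^{(j)}=\sum_{k\ge j}(\gamma_j-\gamma_k)\le(h+1)\gamma_j .
\]
Multiply by $j^2$ and sum over $j$. For $i\ge2$ we have $\sum_{j<i}(i-j)j^2=i^2(i^2-1)/12\ge i^4/16$, and $q_1\le h+1$. The second part follows.

Next write $\sC+\zeta\sB=\sum_iG_i$, where $G_i$ adds a box to row $i$. The new pair has left marginal at most $I/h$, since $\zeta^2\le1/h$. By Schur's lemma, the partial trace over $\mathbb C^{h+1}$ of the projector onto $\mathcal V_{\gamma+e_i}\subseteq\mathcal V_\gamma\otimes\mathbb C^{h+1}$ is $q_iI$. Hence $\norm{G_iv}^2\le(q_i/h)\norm v^2$ for $v$ of type $(S,\gamma)$. For fixed labels $x,y$, the outputs for different $(S,\gamma,i)$ are orthogonal: they have different filled cells, or different types under $\operatorname{Sym}(S)$ or $\operatorname{Sym}(S\cup\{x\})$.

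The operator $G_i$ raises $\Lambda$ by $\delta_i=h/L+24i^2/h^2=O(1)$. Using \eqref{eq:rows}, $\Phi\le h^3/24$ and $L\le h^{3/2}$, we obtain
\[
\Big\lVert\sum_i(e^{\pm\delta_i}-1)G_iP\Big\rVert^2=O\Big(\frac{h^2}{L^2}+\frac1h\Big)=O\Big(\frac{h^2}{L^2}\Big).
\]
Thus $e^\Lambda PXPe^{-\Lambda}$ differs from $PXP$ by $O(\sqrt m\,h/L)$. By \eqref{eq:lip}, each intermediate vector of the truncated evolution satisfies
\[
\norm{e^\Lambda\Psi_t^P}\le\exp\big(O(T\sqrt m\,h/L)\big)\le e^{h/2}.
\]
On the range of $P$, the operator $\sU(ZX)-\sU(ZPXP)$ has norm $O(\sqrt m)$. It vanishes on components with $\Lambda\le h-2\max_i\delta_i$. Each query therefore contributes an error $O(\sqrt m\,e^{-h/2})$.
\end{proof}

A \emph{matching} consists of a set $S$ of left cells, a set $S'$ of right cells with $|S'|=|S|$, and disjoint edges between $S$ and $S'$. Its record vector has the state $h^{-1/2}\sum_{a=1}^h\ket{a,a}$ on each edge, color $0$ in the unmatched cells of $S$ and $S'$, and all other cells empty. Let $k$ denote the number of unmatched cells on either side. Let $\mathcal G$ be the image under $P$ of the span of these vectors.

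\begin{lemma}[Edge deletion]\label{lem:W}
The space $\mathcal G$, tensored with the algorithm's registers, is invariant under the compressions of $\sC,\sB$ and their adjoints by $P$. Denote these compressions by the same letters. There is an operator $W$ on $\mathcal G$ that preserves $S,S'$, raises $k$ by one, and satisfies
\[
[W,\sC]=\sB,\qquad[W,\sB]=0 .
\]
The compressions of $W$, $[W,\sC^\dagger]$ and $[W,\sB^\dagger]$ to $k\le K$ have norms at most $K\sqrt{2L}$, $O(K/h)$ and $O(K)$, respectively.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the space of formal linear combinations of matchings. For $v\in\mathcal M$, let $\norm v$ be the norm of its record vector. Let $\partial_{xy}$ remove the edge $xy$ and empty its two cells; it gives zero if that edge is absent.

The record operators lift to $\mathcal M$. The operator $c_{xy}$ adds an edge, $b_{xy}$ adds two unmatched cells, and $b_{xy}^\dagger$ removes them. Contracting maximally entangled pairs gives
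\begin{equation}\label{eq:join}
c_{xy}^\dagger=\partial_{xy}+\frac1h\sum_{x',y'}c_{x'y'}\,\partial_{xy'}\,\partial_{x'y}.
\end{equation}
The projector $P$ lifts too, because for each $S$ it is a central idempotent of the group algebra of $\operatorname{Sym}(S)$. This proves invariance.

\emph{Gram matrices.} Group the matchings into blocks according to their sets of matched and unmatched cells. Different blocks have orthogonal record vectors. A block with $t$ edges is a copy of the regular representation of $S_t$, and its Gram matrix is $\Theta_t=\prod_{i\le t}(1+J_i/h)$.

Call $v$ \emph{short} if each of its blocks involves only diagrams with at most $h/2$ rows. This condition is the same for the left and right actions of $S_t$. By the restriction rule, all elements of $P\mathcal M$ are short, and $\partial_{xy}$ preserves shortness. On short vectors $1+J_i/h\ge1/2$. In particular, the Gram matrix is positive definite on them, so we may identify $P\mathcal M$ with $\mathcal G$.

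For short $v$ and all $x,y$, we claim that
\begin{equation}\label{eq:partial}
\sum_{y'}\norm{\partial_{xy'}v}^2\le2\norm v^2,\qquad\sum_{x'}\norm{\partial_{x'y}v}^2\le2\norm v^2 .
\end{equation}
Each $\partial_{xy}$ sends different blocks to different blocks, so we may take $v$ in one block in which $x$ is matched. List $x$ last among the matched left cells, and split $v$ by the partner of $x$. In the standard inner product of the block, the first sum equals $(v,\Theta_{t-1}v)$. This is at most $2(v,\Theta_tv)$, because $\Theta_t=\Theta_{t-1}(1+J_t/h)$ and the factors commute. The second inequality is symmetric.

\emph{The operator.} Put $W=\sum_{x,y}b_{xy}\partial_{xy}$. It deletes one edge and leaves its endpoints as unmatched cells. It commutes with permutations of cells, and hence with $P$. Directly from the definition, on $\mathcal M$,
\[
[W,c_{xy}]=b_{xy},\qquad[W,b_{xy}]=[W,\partial_{xy}]=0 .
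\]
This gives the two identities of the lemma.

Since $\sum_{x,y}b_{xy}b_{xy}^\dagger=k^2$ on the span of the record vectors of matchings,
\begin{equation}\label{eq:bsum}
\Big\lVert\sum_{x,y}b_{xy}v_{xy}\Big\rVert^2\le K^2\sum_{x,y}\norm{v_{xy}}^2
\end{equation}
whenever all $v_{xy}$ have $k<K$. Summing \eqref{eq:partial} over the at most $L$ matched left cells of each block gives $\sum_{x,y}\norm{\partial_{xy}v}^2\le2L\norm v^2$. The bound on $W$ follows.

By \eqref{eq:join},
\[
[W,c_{xy}^\dagger]=\frac1h\sum_{x',y'}b_{x'y'}\,\partial_{xy'}\,\partial_{x'y}.
\]
By \eqref{eq:bsum} and two uses of \eqref{eq:partial}, its compression has norm at most $2K/h$.

In $[W,b_{xy}^\dagger]$, only deletions of an edge at $x$ or $y$ survive. Therefore
\[
-[W,b_{xy}^\dagger]=\partial_{xy}+\sum_{y'\ne y}M_{y\to y'}\partial_{xy'}+\sum_{x'\ne x}M_{x\to x'}\partial_{x'y},
\]
where $M_{y\to y'}$ moves color $0$ from cell $y$ to the empty cell $y'$, and likewise on the left. We have $\sum_{y'}M_{y\to y'}M_{y\to y'}^\dagger\le k$. So \eqref{eq:partial} bounds this compression by $\sqrt2(1+2\sqrt K)$.

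Finally, Cauchy--Schwarz gives $\norm{N^{-1}\sum_{x,y}\ket\bot\bra{x,y}\otimes Y_{xy}}\le\max_{x,y}\norm{Y_{xy}}$ for any operators $Y_{xy}$. This transfers the last two bounds to $\sC^\dagger$ and $\sB^\dagger$.
\end{proof}

\begin{lemma}[Low degree in one eigenvalue]\label{lem:one}
Under \eqref{eq:params}, the rejection weight is within $O(L2^{-K}+Le^{-h/2})$ of a polynomial of degree at most $K$ in $z$, uniformly for $0\le z\le m/(8K^2L)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trunc} we may use the truncated evolution. We work on $\mathcal G$ and write $X(\zeta)$ for the compressed operator. Let $\Sigma=e^{\zeta W}e^{-\zeta W^\dagger}$. The identities of Lemma~\ref{lem:W} and their adjoints give
\[
e^{-\zeta W}(\sC+\zeta\sB)e^{\zeta W}=\sC,\qquad e^{\zeta W^\dagger}(\sC^\dagger+\zeta\sB^\dagger)e^{-\zeta W^\dagger}=\sC^\dagger .
\]
Consequently $\Sigma^{-1}X(\zeta)\Sigma=X(0)+E$, where
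\begin{align*}
E={}&X_0(\zeta)-X_0(0)+\sqrt m\int_0^\zeta e^{uW^\dagger}[W^\dagger,\sC]\,e^{-uW^\dagger}\,du\\
&+\sqrt m\;e^{\zeta W^\dagger}\Big(\int_0^\zeta e^{-uW}\big([W,\sC^\dagger]+\zeta[W,\sB^\dagger]\big)e^{uW}\,du\Big)e^{-\zeta W^\dagger}.
\end{align*}
The operator $\Sigma$ commutes with $Z$ and the $A_t$, and it fixes the empty record. Hence
\[
\Psi_t^P=\Sigma\,A_t\,\sU\big(Z(X(0)+E)\big)\cdots A_1\,\sU\big(Z(X(0)+E)\big)A_0\ket0 .
\]

Define $\widehat\Sigma$, $\widehat E$ and $\widehat\Psi_t$ by the same formulas, with $W$, $W^\dagger$ and the three commutators replaced by their compressions to $k\le K$. Only $W$ and $[W,\sC^\dagger]$ raise $k$, and each occurrence of them carries a factor of $\zeta$. Therefore
\begin{equation}\label{eq:jet}
\widehat\Psi_t\equiv\Psi_t^P\pmod{\zeta^{K+1}} .
\end{equation}
On the complex disc $|\zeta|\le\zeta_0$, Lemma~\ref{lem:W} gives $\norm{\widehat\Sigma^{\pm1}}\le e^2$ and
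\[
\norm{\widehat E}=O\big(\sqrt m\,(K\zeta_0/h+K\zeta_0^2)\big)=O(\sqrt m/L).
\]
By \eqref{eq:lip} and $T\sqrt m\le cL$, we have $\norm{\widehat\Psi_t}=O(1)$ on this disc.

Consider the defect $\widehat\Psi_{t+1}-A_{t+1}\sU(ZX(\zeta))\widehat\Psi_t$. Both $\sU(Z(X(0)+\widehat E))$ and $\sU(ZX(\zeta))$ are within $O(\sqrt m)$ of $\sU(ZX_0(0))$, which commutes with $\widehat\Sigma$. So the defect is $O(\sqrt m)$ on the disc. It is analytic, and by \eqref{eq:jet} it vanishes to order $K+1$ at zero. The Schwarz lemma bounds it by $O(\sqrt m\,2^{-K})$ for $|\zeta|\le\zeta_0/2$.

For real $\zeta$ the truncated queries are contractions, so the defects add up to $\norm{\Psi^P-\widehat\Psi_T}=O(L2^{-K})$. By Cauchy's estimates, $\widehat\Psi_T$ is within $O(2^{-K})$ of its Taylor polynomial of degree $K$ for $|\zeta|\le\zeta_0/2$. The rejection weight is thus approximated, with the stated error, by a polynomial of degree $2K$ in $\zeta$.

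Conjugation by $(-1)^k$ shows that the rejection weight is even in $\zeta$. The even part of the polynomial therefore approximates it equally well, and has degree at most $K$ in $z$. Finally, $m\zeta_0^2/4=m/(8K^2L)$.
\end{proof}

\section{Master Theorem for Query Lower Bounds}

\begin{theorem}[Master theorem for queries]\label{thm:master}
There is a constant $c'>0$ such that the following holds for sufficiently large $h$. Let $K\ge3\log_2h$ be an integer, $0<\tau\le1/(32hK^2)$ and $d\ge2\tau^{-12}$. Set
\[
L=\min\{h^{3/2},\ 1/(32K^2\tau)\},\qquad m=8K^2\tau L .
\]
Let $\nu_0,\nu_1$ be distributions on $[0,\tau]$ with the same first $K$ moments. For $b\in\{0,1\}$, let $\psi$ have squared Schmidt coefficients \eqref{eq:spectrum} and independent Haar-random families of Schmidt vectors in $\ket0^\perp\subset\mathbb C^d$. If an algorithm makes
\[
T\le c'\min\Big\{\frac1{K^2\tau},\ \frac{h^{3/4}}{K\sqrt\tau}\Big\}
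\]
queries to $\sU(X_\psi)$, then its mean rejection probabilities for $b=0$ and $b=1$ differ by at most $0.01$.
\end{theorem}

\begin{proof}
We have $h\le L\le h^{3/2}$, $m\le1/4$ and $h\tau\le1/4$. Since $L/\sqrt m=\sqrt{L/(8K^2\tau)}$, condition \eqref{eq:params} holds for small $c'$.

Change the distributions of $z_1,\dots,z_h$ from $\nu_0$ to $\nu_1$ one at a time. In step $i$, condition on the $z_j$ with $j\ne i$, on their Schmidt vectors, and on the Schmidt vectors of the first entry of \eqref{eq:spectrum}. These vectors and $\ket0$ span $\mathcal A_0$ and $\mathcal B_0$. The remaining $h+1$ Schmidt vectors on each side are Haar-random in dimension $N=d-h-1\ge\tau^{-12}$. The first entry is $w-z_i$, where $w=1-m-\sum_{j\ne i}z_j\ge1/2$.

By Lemmas~\ref{lem:sim} and~\ref{lem:one}, the conditional rejection probability is within
\[
O\big(L2^{-K}+Le^{-h/2}+h^3T^{3/2}/\sqrt N\big)
\]
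of a polynomial of degree at most $K$ in $z_i\in[0,\tau]$. That polynomial has the same mean under $\nu_0$ and $\nu_1$. Since $h,T\le1/\tau$ and $2^{-K}\le h^{-3}$, the errors of all $h$ steps sum to $O(h^{-1/2})$.
\end{proof}

\section{Applications}

\subsection{Lower Bound for Two-Sided Error}

\begin{theorem}[Two-sided lower bound]\label{thm:two-lower}
There is a constant $c''>0$ such that, for sufficiently large $r$, $0<\eps\le c''/\log^4r$ and $d\ge(r/\eps)^{12}$, every rank tester in dimension $d$ makes
\[
\Omega\Big(\min\Big\{\frac r{\eps\log^4r},\ \frac{r^{5/4}}{\sqrt\eps\,\log^2r}\Big\}\Big)
\]
queries.
\end{theorem}

\begin{proof}
Let $K=\lceil3\log_2r\rceil$ and take $\mu_0,\mu_1$ from Lemma~\ref{lem:mm}. Put $\pi_b=\Pr_{\mu_b}[Y>0]$, $\pi_*=(\pi_0+\pi_1)/2$ and $h=\lfloor(r-1)/(1+\pi_*)\rfloor$. Then $r/3\le h\le r$ and $0\le r-1-h-\pi_*h<2$.

Let $\nu_b$ be $\mu_b$ scaled by $10\eps/h$, and let $\tau=1000K^2\eps/h$. For small $c''$, the hypotheses of Theorem~\ref{thm:master} hold.

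The rank of \eqref{eq:spectrum} is distributed as $1+h+\operatorname{Bin}(h,\pi_b)$. We have $\pi_0\le\pi_*-1/8$ and $\pi_1\ge\pi_*+1/8$. So, with probability $1-o(1)$, the rank is at most $r$ when $b=0$ and at least $r+h/10$ when $b=1$. Every nonzero eigenvalue is at least $10\eps/h$, since $m/h\ge\tau$. Hence $\Delta_r\ge\eps$ in the second case. A tester thus separates the two rejection probabilities by $1/3-o(1)$, and Theorem~\ref{thm:master} gives the bound.
\end{proof}

For $c''/\log^4r<\eps\le\eps_0$, lifting \cite[Theorem~5.22]{Wan26} gives $\widetilde\Omega(r)$ queries, which is $\widetilde\Omega(r/\eps)$ in this range. This completes the lower bound of Theorem~\ref{thm:two-intro}.

\subsection{Lower Bound for One-Sided Error}

\begin{theorem}[One-sided lower bound]\label{thm:one-lower}
Let $r\ge2$ and $0<\eps\le1/4$. If $d$ is sufficiently large in terms of $r$ and $\eps$, every one-sided rank tester in dimension $d$ makes $\Omega(r^{3/2}/\sqrt\eps)$ queries.
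\end{theorem}

\begin{proof}
Suppose that $T$ queries suffice for infinitely many $d$. We show that $T=\Omega(r^{3/2}/\sqrt\eps)$.

\emph{A limiting polynomial.} For each such $d$, take $N=d-1$ and average the polynomial of Lemma~\ref{lem:fermi} over the two bases. These polynomials have bounded degree. They are bounded on the power sums of ordinary spectra, which form a set with nonempty interior. A subsequence therefore converges to a polynomial $F$. It lies in $[0,1]$ on signed spectra. By Lemma~\ref{lem:sim}, it vanishes on ordinary spectra with at most $r$ entries, and it is at least $2/3$ on ordinary spectra with $\Delta_r\ge\eps$.

Define $H(q_1,q_2,\dots)$ by substituting $p_k=(1-q_1)^k+q_k$ in $F$. Thus the $q_k$ are the power sums of all entries but the first. Put $m=2\eps$ and $q^*=(m,0,0,\dots)$. This is the limit of the power sums of mass $m$ split into many equal parts, so $H(q^*)\ge2/3$. By the same limit, for every $j\ge1$ the polynomial
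\[
H_j(z,\beta)=H\Big(\big(q_k^*+\textstyle\sum_{i=1}^jz_i^k-\sum_{i=1}^j(-\beta_i)^k\big)_{k\ge1}\Big)
\]
lies in $[0,1]$ on the cube $[0,1/(4j)]^{2j}$. Its total degree is at most $2T$.

\emph{Derivatives in high power sums.} Write $\partial_k=\partial/\partial q_k$. At $\beta=-z$, the argument of $H$ is $q^*$. The chain rule gives the polynomial identity
\[
\frac{\partial^jH_j}{\partial z_1\cdots\partial z_j}\bigg|_{\beta=-z}=\sum_{k_1,\dots,k_j}\Big(\prod_ik_iz_i^{k_i-1}\Big)\,\partial_{k_1}\cdots\partial_{k_j}H(q^*).
\]
Comparing coefficients, we find
\[
\partial_{k_1}\cdots\partial_{k_j}H(q^*)=\sum_{a_i+b_i=k_i}\Big(\prod_i(-1)^{b_i}\frac{a_i}{k_i}\Big)\,[z^a\beta^b]H_j .
\]
Suppose that all $k_i\ge r$, and let $k=\sum_ik_i\ge jr\ge2j$. Lemma~\ref{lem:coef}, after rescaling the cube, gives
\begin{equation}\label{eq:deriv}
|\partial_{k_1}\cdots\partial_{k_j}H(q^*)|\le(4j)^k\,48^k\,(2eT/k)^{2k}\le(C_1T^2/r^2)^k
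\end{equation}
for an absolute constant $C_1$.

\emph{A complex spectrum with $r$ entries.} Let $s=r-1$. The polynomial $H$ vanishes on the power sums of any $s$ small positive numbers. It therefore vanishes on the power sums of any $s$ complex numbers. Choose $x_1,\dots,x_s\in\mathbb C$ with
\[
\prod_{i=1}^s(1+x_it)=\sum_{k=0}^s\frac{(mt)^k}{k!}.
\]
The logarithm of the right side is $mt+O(t^r)$. Hence the power sums of the $x_i$ are $q^*+g$, where $g_k=0$ for $k<r$.

For $|u|\le s/8$, we have $|\sum_{k>s}u^k/k!|\le2(e/8)^s<e^{-s/8}\le|e^u|$. So the truncated exponential has no zero in this disc, and $|x_i|\le8m/s$. It follows that $|g_k|\le s(8m/s)^k\le(32m/r)^k$ for $k\ge r$.

Now expand $0=H(q^*+g)$ about $q^*$. An integer $k$ has at most $2^k$ compositions, so \eqref{eq:deriv} yields
\[
\frac23\le H(q^*)\le\sum_{j\ge1}\ \sum_{k_1,\dots,k_j\ge r}|g_{k_1}\cdots g_{k_j}|\,|\partial_{k_1}\cdots\partial_{k_j}H(q^*)|\le\sum_{k\ge r}\Big(\frac{64\,C_1mT^2}{r^3}\Big)^k .
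\]
This forces $mT^2=\Omega(r^3)$.
\end{proof}

\subsection{Paired Fermionic States}

We turn to the upper bounds. Write $\psi=\sum_i\sqrt{\lambda_i}\ket i_{\mathcal A}\ket i_{\mathcal B}$ in complete Schmidt bases, and define
\[
R(\kappa)=\sum_i\frac{\lambda_i}{\lambda_i+\kappa},\qquad V(\kappa)=\sum_i\frac{\kappa\lambda_i}{(\lambda_i+\kappa)^2}.
\]
The function $R$ is decreasing, with $R(\kappa)\le1/\kappa$ and $R(\kappa/2)\le2R(\kappa)$. All parameters below, and their inverses, are polynomially bounded in $r/\eps$. An error or failure probability is called \emph{negligible} if it can be made smaller than any fixed inverse polynomial in $r/\eps$ at polylogarithmic cost.

With a flag qubit, two queries implement exactly the unitary on $\mathbb C\ket\bot\oplus(\mathcal A\otimes\mathcal B)$ that exchanges a new vector $\ket\bot$ with $\psi$ and fixes their orthogonal complement. We use the oracle only in this form.

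Let $\mathcal F$ be the fermionic Fock space over $\mathcal A\oplus\mathcal B$. Let $f_i^\dagger$ and $g_i^\dagger$ create $\ket i_{\mathcal A}$ and $\ket i_{\mathcal B}$. The paired state is
\[
\Omega_\kappa=\prod_i\frac{\sqrt\kappa+\sqrt{\lambda_i}\,f_i^\dagger g_i^\dagger}{\sqrt{\kappa+\lambda_i}}\,\ket{\rm vac}.
\]
Its number of pairs is a sum of independent bits, with mean $R(\kappa)$ and variance $V(\kappa)$. Set
\[
\alpha_i=\sqrt\kappa\,f_i-\sqrt{\lambda_i}\,g_i^\dagger,\qquad\alpha_i'=\sqrt\kappa\,g_i+\sqrt{\lambda_i}\,f_i^\dagger,\qquad\Gamma_\kappa=\sum_i\big(\ket i_{\mathcal A}\otimes\alpha_i+\ket i_{\mathcal B}\otimes\alpha_i'\big).
\]
After division by $\sqrt{\kappa+\lambda_i}$, the $\alpha_i$ and $\alpha'_i$ form a complete set of canonical annihilation operators, and they all annihilate $\Omega_\kappa$. So the kernel of $\Gamma_\kappa$ is spanned by $\Omega_\kappa$, and its other singular values are at least $\sqrt\kappa$. Moreover,
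\begin{equation}\label{eq:quasi}
\Gamma_\kappa^\dagger\big(\ket i_{\mathcal A}\otimes\Omega_\kappa\big)=\alpha_i^\dagger\Omega_\kappa,\qquad\Gamma_\kappa\,\alpha_i^\dagger\Omega_\kappa=(\kappa+\lambda_i)\,\ket i_{\mathcal A}\otimes\Omega_\kappa .
\end{equation}

The operator $\Gamma_\kappa$ can be implemented without knowing the Schmidt bases. Let $D=\sum_i(\ket i_{\mathcal A}\otimes f_i+\ket i_{\mathcal B}\otimes g_i)$. It does not depend on the bases, and $D^\dagger D$ is the particle number. We have
\[
\Gamma_\kappa=\sqrt\kappa\,D+(I\otimes D^\dagger)\big((\mathrm{SWAP}\,\psi-\psi)\otimes I\big).
\]
Let $\Pi_n$ project onto at most $n$ particles. Then $\Gamma_\kappa\Pi_n$ has a block-encoding with $O(1)$ queries and normalization $O(\sqrt{(1+\kappa)n})$.

\begin{lemma}[Preparing and counting]\label{lem:prep}
Given $\ell\ge\max\{1,R(\kappa)\}$, one can prepare $\Omega_\kappa$ with negligible error using $\widetilde O(\ell\sqrt{1+1/\kappa})$ queries. One can estimate $R(\kappa)$ within $\eta\le1$ using $\widetilde O(\ell\sqrt{1+1/\kappa}/\eta)$ queries. Even if $\ell<R(\kappa)$, the preparation circuit never outputs more than $\rank\rho$ fermions of type $\mathcal A$.
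\end{lemma}

\begin{proof}
By the Chernoff bound, for some $n=\widetilde O(\ell)$ the vector $(I-\Pi_n)\Omega_\kappa$ and its image under $\Gamma_\kappa$ are negligible. By the min--max principle, $\Gamma_\kappa$ restricted to the range of $\Pi_n$ has at most one singular value below $\sqrt\kappa$. There is therefore exactly one, it is negligible, and its singular vector is negligibly far from $\Omega_\kappa$. A selective phase on $\Omega_\kappa$ thus costs $\widetilde O(\sqrt{\ell(1+1/\kappa)})$ queries. The same bound holds for $\Omega_{\kappa'}$ with $\kappa'\ge\kappa$.

Start at $\kappa'=\max\{1,\kappa\}$, where the squared overlap with the vacuum is at least $e^{-1/\kappa'}\ge1/e$. Decrease $\ln\kappa'$ to $\ln\kappa$ in steps of at most $1/\sqrt\ell$. The angle $\vartheta_i=\arctan\sqrt{\lambda_i/\kappa'}$ satisfies $|d\vartheta_i/d\ln\kappa'|\le\frac12\sqrt{\lambda_i/(\lambda_i+\kappa)}$. Consecutive states therefore have squared overlap at least $1-R(\kappa)/(4\ell)\ge3/4$. Fixed-point amplification along these $\widetilde O(\sqrt\ell)$ steps prepares $\Omega_\kappa$.

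To estimate $R(\kappa)$, measure the number of pairs on one copy, obtaining $n_0$. By Bernstein's inequality, except with negligible probability, clipping the number of pairs to a window of width $\widetilde O(\sqrt\ell)$ around $n_0$ changes its mean negligibly. Amplitude estimation on further copies finds the clipped mean with $\widetilde O(\sqrt\ell/\eta)$ reflections.

For the last claim, note that $D$, $\Pi_n$ and $\mathrm{SWAP}$ intertwine the natural actions of $U(\mathcal A)\times U(\mathcal B)$. The standard unitary dilation of an intertwining contraction commutes with these actions. So every query-free gate can be chosen to commute with this group acting on all registers at once. In particular, these gates preserve the total number of $\mathcal A$-particles outside the support of $\rho$. The exchange of $\ket\bot$ with $\psi$ preserves this number too, so it stays exactly zero. The exclusion principle gives the claim.
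\end{proof}

The next lemma uses $\Omega_\mu$ to probe eigenvalues far below $\mu$.

\begin{lemma}[Probing small eigenvalues]\label{lem:probe}
Let $2\tau\le\mu\le2$, $\ell\ge\max\{1,R(\mu)\}$ and $\eta\le1$. Put
\[
y=\frac\tau\mu R(\tau)+2\Big(1-\frac\tau\mu\Big)V(\tau).
\]
Both $y$ and $R(\tau)$ can be estimated within $\eta y$ using $\widetilde O\big(\ell/\sqrt\mu+\sqrt{\ell\mu}/(\eta\tau)\big)$ queries.
\end{lemma}

\begin{proof}
Let $\sH$ be the Hermitian dilation of $\Gamma_\mu$, tensored with the identity on an extra register $\mathcal B$. By \eqref{eq:quasi}, for each $i$ it preserves the plane spanned by
\[
\ket i_{\mathcal A}\otimes\Omega_\mu\otimes\ket i_{\mathcal B}\qquad\text{and}\qquad\alpha_i^\dagger\Omega_\mu\otimes\ket i_{\mathcal B}.
\]
On this plane it is $\sqrt{\mu+\lambda_i}$ times the exchange of the two normalized vectors. Let $\mathcal K$ be the sum of these planes. It contains the vector $\phi=\sum_i\sqrt{\lambda_i}\ket i_{\mathcal A}\otimes\Omega_\mu\otimes\ket i_{\mathcal B}$, which is $\Omega_\mu$ together with a fresh copy of $\psi$.

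Truncation at $n=\widetilde O(\ell)$ particles changes $\sH$ negligibly on each plane, by the Chernoff bound. The extra register keeps the errors for different $i$ orthogonal, so the change is negligible on all of $\mathcal K$. The truncated operator is therefore negligibly far from a Hermitian operator that agrees with $\sH$ on $\mathcal K$. By the robustness statement in Section~\ref{sec:sub}, we may work with $\sH$ on $\mathcal K$, at normalization $\widetilde O(\sqrt\ell)$.

For $\tau\le\kappa\le\mu$, put $E=\sqrt{\mu-\kappa}$ and
\[
Y(\kappa)=\norm{(\sH-E)^{-1}\phi}^2=\sum_i\frac{\lambda_i(\lambda_i+2\mu-\kappa)}{(\lambda_i+\kappa)^2}=\frac d{dE}\big(E\,R(\mu-E^2)\big).
\]
Then $Y$ is decreasing in $\kappa$, $Y\ge R(\kappa)\ge1/3$, and $y=\tau Y(\tau)/\mu$.

\emph{Estimating $Y(\kappa)$.} For $0<t\le1$, define
\[
\mathsf M\big(a\ket\bot\otimes\Omega_\mu+v\big)=(\sH-E)v-at\phi,\qquad a\in\mathbb C,\ v\in\mathcal K .
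\]
The second term is implemented by creating $\psi$ from $\ket\bot$. Its adjoint maps $\mathcal K$ into the span of $\ket\bot\otimes\Omega_\mu$, so the displayed domain is invariant under $\mathsf M^\dagger\mathsf M$. The normalization is still $\widetilde O(\sqrt\ell)$.

On $\mathcal K$ we have $\mathsf M\mathsf M^\dagger\ge(\sH-E)^2$. Hence the nonzero singular values are at least $\sqrt\mu-E\ge\kappa/(2\sqrt\mu)$. The kernel is spanned by $\ket\bot\otimes\Omega_\mu+t(\sH-E)^{-1}\phi$. A reflection about it costs $\widetilde O(\sqrt{\ell\mu}/\kappa)$ queries.

The weight of $\ket\bot\otimes\Omega_\mu$ in the kernel is $1/(1+t^2Y)$. Within the domain, reflecting about $\ket\bot\otimes\Omega_\mu$ only requires reading the flag. Constant-precision estimates for $t=1,\frac12,\frac14,\dots$ find a value with $t^2Y=\Theta(1)$ after logarithmically many trials. Amplitude estimation then gives $Y(\kappa)$ to relative error $\eta'\tau/\kappa$, for any chosen $\eta'\le1$. This takes polylogarithmically many copies of $\Omega_\mu$ and $\widetilde O(\sqrt{\ell\mu}/(\eta'\tau))$ further queries. The case $\kappa=\tau$ estimates $y$.

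\emph{Integrating.} With $E_*=\sqrt{\mu-\tau}\ge\sqrt{\mu/2}$, we have
\[
R(\tau)=\frac1{E_*}\int_0^{E_*}Y(\mu-E^2)\,dE .
\]
Split $[0,E_*]$ into $O(\log(\mu/\tau))$ intervals, each no longer than its distance from $\sqrt\mu$. The integrand is a positive combination of functions $(\omega-E)^{-2}$ with $|\omega|\ge\sqrt\mu$. So Gauss--Legendre quadrature, with logarithmically many nodes per interval, has positive weights and negligible relative error. Since $R(\tau)\le\mu y/\tau$, this error is also negligible compared with $y$.

At each node, estimate $Y$ as above. The additive error is at most $\eta'\tau Y(\tau)/\kappa=\eta'\mu y/\kappa$. Since $\kappa\ge\sqrt\mu(\sqrt\mu-E)$, each interval contributes at most $\eta'y\sqrt\mu$ to the error in the integral. The total error in $R(\tau)$ is $O(\eta'y\log(\mu/\tau))$. It suffices to take $\eta'$ a small multiple of $\eta/\log(\mu/\tau)$.
\end{proof}

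\subsection{Rank Testers}

In this subsection $r\ge1$, $0<\eps<1$ and $\tau=\eps/(2r)$. If $\rank\rho\le r$, then $R(\kappa)\le r$ for all $\kappa$. The next lemma treats far states.

\begin{lemma}\label{lem:far}
If $\Delta_r(\rho)\ge\eps$, then
\[
R(\tau)-r\ \ge\ \max\Big\{\frac13,\ \frac{V(\tau)}3,\ \frac{r\tau}{\lambda_{r+1}+\tau}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $a=\sum_{i\le r}\tau/(\lambda_i+\tau)$ and $b=\sum_{i>r}\lambda_i/(\lambda_i+\tau)$. Then
\[
b\ge\frac{\Delta_r}{\lambda_{r+1}+\tau}\ge\frac{2r\tau}{\lambda_{r+1}+\tau}\ge2a .
\]
Hence $R(\tau)-r=b-a\ge b/2$, which gives the third bound. The second follows from $V(\tau)\le a+b\le3b/2$. The first follows from $\lambda_{r+1}+\tau\le3\Delta_r/2$.
\end{proof}

\begin{theorem}[One-sided tester]\label{thm:one-upper}
In every dimension there is a one-sided rank tester that makes $\widetilde O(r^{3/2}/\sqrt\eps)$ queries.
\end{theorem}

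\begin{proof}
Let $\kappa$ range over $\tau,2\tau,4\tau,\dots$, up to the first value that is at least $1$. For each $\kappa$, run the preparation of Lemma~\ref{lem:prep} with $\ell=2r+1$ a large constant number of times. Reject if some run contains more than $r$ fermions of type $\mathcal A$. The cost is $\widetilde O(r/\sqrt\tau)$, and a state of rank at most $r$ is never rejected.

Suppose $\Delta_r(\rho)\ge\eps$. Take the largest listed $\kappa$ with $R(\kappa)\ge r+1/3$, which exists by Lemma~\ref{lem:far}. It is not the last value, since $R\le1$ there. Hence $R(\kappa)\le2R(2\kappa)\le2r+1$, and the preparation succeeds for this $\kappa$.

Let $\xi$ be the number of pairs minus its mean, and let $v=\mathbb E\xi^2$. If $v\le1/18$, Chebyshev's inequality gives $\Pr[\xi>-1/3]\ge1/2$. Otherwise, $\mathbb E\xi^4\le3v^2+v\le21v^2$, and the Cauchy--Schwarz and H\"older inequalities give
\[
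\Pr[\xi>0]\ge\frac{(\mathbb E|\xi|)^2}{4v}\ge\frac{v^2}{4\,\mathbb E\xi^4}\ge\frac1{84}.
\]
In both cases a run contains more than $r$ pairs with constant probability.
\end{proof}

\begin{theorem}[Two-sided tester]\label{thm:two-upper}
In every dimension there is a rank tester that makes $\widetilde O(\min\{r/\eps,\ r^{5/4}/\sqrt\eps\})$ queries.
\end{theorem}

\begin{proof}
Set
\[
\ell=\min\{r,\tau^{-2/3}\},\qquad\mu=2\tau\sqrt\ell,\qquad J=\lceil\log_2(4r+4)\rceil,\qquad B=J^2+8 .
\]
Then $2\tau\le\mu\le2$. The tester runs the following three stages and accepts if none of them rejects.

\emph{Stage 1: ensure that $R(\mu)\le4\ell$.} If $\ell=\tau^{-2/3}$, this follows from $R(\mu)\le1/\mu$. Otherwise $\ell=r$. Go through the values $\kappa=2^j\mu$, $j\ge0$, in decreasing order, starting from the least one with $\kappa\ge1$. Estimate $R(\kappa)$ within $1/4$, and reject if the estimate exceeds $r+1/2$. A value that passes has $R(\kappa)\le r+1$. So the next one has $R(\kappa/2)\le4r$, which is the promise that Lemma~\ref{lem:prep} needs. States of rank at most $r$ pass this stage.

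\emph{Stage 2: detect $\lambda_{r+1}\ge J^2\mu$.} Partial fractions give
\[
\Xi:=\sum_i\Big(1-\prod_{j=1}^J\frac{j^2\mu}{\lambda_i+j^2\mu}\Big)=\sum_{j=1}^Ja_jR(j^2\mu),\qquad|a_j|=\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\le2 .
\]
If $\rank\rho\le r$, then $\Xi\le r$. If $\lambda_{r+1}\ge J^2\mu$, then $\Xi\ge(r+1)(1-2^{-J})\ge r+3/4$. Estimate $\Xi$ within $1/4$ by Lemma~\ref{lem:prep}, and reject if the estimate exceeds $r+3/8$.

\emph{Stage 3: detect the remaining far states.} Apply Lemma~\ref{lem:probe} with $\eta=1/(10B)$ to get estimates $\widehat y$ of $y$ and $\widehat R$ of $R(\tau)$. Reject if $\widehat R-r>\widehat y/(2B)$.

If $\rank\rho\le r$, then $\widehat R-r\le y/(10B)$, and this stage does not reject. If $\Delta_r(\rho)\ge\eps$ and $\lambda_{r+1}<J^2\mu$, Lemma~\ref{lem:far} gives
\[
y\le\big(R(\tau)-r\big)+\frac{r\tau}\mu+2V(\tau)\le\big(1+(J^2+1)+6\big)\big(R(\tau)-r\big)=B\big(R(\tau)-r\big).
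\]
Thus $\widehat R-r\ge0.9\,y/B$, and this stage rejects.

All estimates hold simultaneously except with negligible probability. The total cost is
\[
\widetilde O\Big(\frac\ell{\sqrt\mu}+\frac{\sqrt{\ell\mu}}\tau\Big)=\widetilde O\Big(\frac{\ell^{3/4}}{\sqrt\tau}\Big)=\widetilde O\Big(\min\Big\{\frac r\eps,\ \frac{r^{5/4}}{\sqrt\eps}\Big\}\Big).\qedhere
\]
\end{proof}

\subsection{Schmidt Rank Testing}\label{sec:schmidt}

\begin{theorem}[Schmidt rank testing]
In unrestricted dimension, for sufficiently large $r$ and sufficiently small $\eps$, Schmidt rank testing has query complexity $\widetilde\Theta(\min\{r/\eps^2,\ r^{5/4}/\eps\})$ with two-sided error and $\widetilde\Theta(r^{3/2}/\eps)$ with one-sided error.
\end{theorem}

\begin{proof}
By the Eckart--Young theorem, the largest squared overlap of $\psi$ with a pure state of Schmidt rank at most $r$ is $1-\Delta_r(\rho)$. Its trace distance from these states is therefore $\sqrt{\Delta_r(\rho)}$. The two problems have the same oracles, so Theorems~\ref{thm:two-intro} and~\ref{thm:one-intro} apply with $\eps^2$ in place of $\eps$.
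\end{proof}

\end{document}
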